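# Representative Points for Kernel Principal Component Analysis with All Radial Kernels at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable algorithms for kernel PCA select a small subset of the data and compute the principal components in its span. Their guarantees apply to the kernel used for the selection. In practice that kernel, or at least its bandwidth, still has to be tuned. Can the subset be selected before the kernel is known?

We show that it can for radial kernels, and we determine the cost. Any $n$ points in any dimension have a subset of size
$$\tilde O\big(\min\{k^2+k/\epsilon,\ (k/\epsilon)\log\Phi\}\big)$$
whose span in feature space contains a rank-$k$ $(1+\epsilon)$-approximation for every radial kernel simultaneously, with no additive error. Here $\Phi$ is the ratio of the largest to the smallest nonzero distance, and $\tilde O$ hides powers of $\log n$. The result covers the Gaussian, Laplace and Matérn kernels at all bandwidths, and all their mixtures. The bound is tight up to powers of $\log n$, already for Gaussian kernels. Thus postponing the choice of kernel costs only logarithmic factors when $\Phi$ is polynomial in $n$, and costs an additive $k^2$ in general. We also select such a subset from distributed data with one message per worker and one broadcast.

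## 1 Introduction

Kernel PCA on a large dataset is usually carried out in the span of a few representative points. Balcan, Liang, Song, Woodruff and Xie [1] use this idea for data spread over $s$ workers. They select $\tilde O(k/\epsilon)$ points by leverage score sampling followed by adaptive sampling, send these points to every worker, and solve a small problem in their span. The representative points are the only messages whose length depends on the dimension of the data.

Both sampling steps depend on the kernel. A point that is redundant at one bandwidth may be essential at another, so the guarantee is lost when the analyst changes the bandwidth or replaces a Gaussian kernel by a Matérn kernel. Must new points be selected and communicated each time? How large is a subset that works for all of these kernels?

We answer this for radial kernels, by which we mean nonnegative mixtures of Gaussian kernels. In the worst case the size is
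$$\tilde\Theta\big(\min\{k^2+k/\epsilon,\ (k/\epsilon)\log\Phi\}\big).$$
When $\Phi\le\mathrm{poly}(n)$ this is $\tilde\Theta(k/\epsilon)$, as for a single kernel. For unrestricted data it is quadratic in $k$, but the quadratic term is not multiplied by $1/\epsilon$. We also show that a factor $\log n$ is unavoidable, although a single kernel requires no dependence on $n$.

Some restriction on the kernels is needed. On the points $0,e_1,\dots,e_{n-1}$, the shift-invariant kernel $e^{-(x_j-y_j)^2}$ has rank two, and a relative-error rank-two approximation must use $e_j$. A subset serving all shift-invariant kernels therefore needs $n-1$ points.

The proof uses two dimension-free inequalities for Gaussian kernel matrices. The first bounds the growth of the low-rank approximation error as the bandwidth shrinks. The second controls the kernel matrix at complex bandwidths by the matrix at one real bandwidth, however ill-conditioned it is.

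**Outline.** Sections 2 and 3 cover earlier work and background. Section 4 describes the approach and states the theorems. Section 5 constructs the subset, and Section 6 proves the lower bounds. The appendix contains the remaining proofs.

## 2 Related Work

For one matrix, $O(k/\epsilon)$ columns span a rank-$k$ $(1+\epsilon)$-approximation [2], and this many are necessary [3]. For one kernel, ridge leverage score sampling [4, 5] finds $\tilde O(k/\epsilon)$ such points and gives a spectral bound on the Nyström error. We obtain the same spectral bound for all radial kernels from a single sample. Our final sampling step follows [1, 5]. The new part is the construction of scores that do not depend on the kernel.

Low-rank approximation of parameter-dependent matrices has been studied in numerical analysis. Kressner, Latz, Massei and Ullmann [6] select common pivots for a parametric covariance kernel by a greedy method. Park and Nakatsukasa [7] reuse rows and columns across parameter values and update them when an error estimate becomes too large. Cai, Nagy and Xi [8] select landmarks from the geometry of the data alone. These works do not give a dimension-free size bound for a subset that competes with the best rank-$k$ error at every bandwidth. To our knowledge, no such bound was known even for Gaussian kernels. For kernel density estimation with additive error, a sample that approximates all balls serves all bandwidths [9].

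Our proofs borrow a trace argument from Vybíral's variant of the Schur product theorem [10], the entropy argument behind Han's inequality, and the dyadic decomposition of Rademacher and Menshov. Lemma 6 is a matrix maximal inequality in the spirit of Junge and Xu [11], which we prove directly. The behavior of a kernel matrix as the bandwidth tends to infinity is described in [12]. We need estimates in that regime that are uniform over datasets.

## 3 Backgrounds

The dataset is $A=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, with repetitions allowed. Put $D_{ij}=\|x_i-x_j\|^2$. The *spread* is the ratio of the largest to the smallest nonzero distance, and $\Phi\ge2$ is an upper bound on it. We set $\ell=\lceil\log_2n\rceil+6$. The proofs use only that $\ell\ge6$ and that there are at most $2^\ell$ points.

For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $M^{\circ q}$ the entrywise power. The matrix $M[S]$ agrees with $M$ on $S\times S$ and is zero elsewhere. If $M\succeq0$ and $S_1,\dots,S_m$ partition $S$, the Cauchy–Schwarz inequality gives
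$$M[S]\preceq m\sum_jM[S_j].\tag{1}$$

**Radial Kernels.** Let $K_t=[e^{-tD_{ij}}]$ for $t\ge0$. A *radial kernel* has kernel matrix $K=\int K_t\,d\mu(t)$ for a finite nonnegative measure $\mu$ on $[0,\infty)$. By Schoenberg's theorem [13], these are the continuous functions of $\|x-y\|$ that are positive definite in every dimension.

We use two representations of the Gaussian kernel. With $\gamma_t=N(0,2tI)$,
$$e^{-t\|u\|^2}=\mathbb E_{\omega\sim\gamma_t}e^{\mathbf i\langle\omega,u\rangle}.$$
It also has the feature map, indexed by monomials,
$$\phi_t(x)_\alpha=e^{-t\|x\|^2}\sqrt{(2t)^{|\alpha|}/\alpha!}\;x^\alpha .$$

**Kernel PCA.** For Hermitian $K\succeq0$, let $\mathrm{tail}_k(K)$ be the sum of all eigenvalues except the $k$ largest. If $K=\phi(A)^\top\phi(A)$, this is the optimal squared error of rank-$k$ kernel PCA. Write $T(t)=\mathrm{tail}_k(K_t)$. We need three facts.

- **(T1)** The function $\mathrm{tail}_k$ is monotone in the semidefinite order, homogeneous and concave. Indeed, it is the minimum of $\mathrm{tr}((I-Q)K)$ over projections $Q$ of rank at most $k$.
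- **(T2)** For disjoint index sets $C$, we have $\sum_C\mathrm{tail}_k(K[C])\le\mathrm{tail}_k(K)$. For real diagonal $\Theta$, we have $\mathrm{tail}_k(\Theta K\Theta)\le\|\Theta\|_2^2\,\mathrm{tail}_k(K)$. Both follow by reusing the optimal subspace of the feature space.
- **(T3)** $T(t)$ is nondecreasing. This follows from concavity, since $K_{t+h}$ is the average of $\Theta K_t\Theta^*$ over $\Theta=\mathrm{diag}(e^{\mathbf i\langle\omega,x_j\rangle})$ with $\omega\sim\gamma_h$.

**Definition 1.** A subset $Y$ of the data is *$(k,\epsilon)$-representative* for a kernel if some orthogonal projection $\Pi$ of rank at most $k$, with range inside the span of $\phi(Y)$, satisfies
$$\|\phi(A)-\Pi\phi(A)\|^2\le(1+\epsilon)\,\mathrm{tail}_k(K).$$

A sufficient condition is
$$\|\phi(A)^\top f\|^2\le\frac\epsilon k\,\mathrm{tail}_k(K)\qquad\text{for all unit vectors }f\perp\phi(Y).\tag{2}$$
To see this, let $\tilde K$ be the Gram matrix of the data projected on the span of $\phi(Y)$, that is, the Nyström approximation. Condition (2) says that $\|K-\tilde K\|_2\le\frac\epsilon k\mathrm{tail}_k(K)$. Hence the top $k$ components of the projected data capture at most $\epsilon\,\mathrm{tail}_k(K)$ less variance than the optimal ones.

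**Standard Inequalities.** We use the following results.

- *Strong subadditivity* [14]. The von Neumann entropies of the marginals of a tripartite density matrix satisfy $S_{123}+S_2\le S_{12}+S_{23}$.
- *Hypercontractivity* [15]. If $\omega\sim\gamma_h$ and $\eta\sim\gamma_{2h}$ are independent, then $\|\mathbb E[g(\omega+\eta)\mid\omega]\|_{L^4}\le\|g\|_{L^2(\gamma_{3h})}$.
- *Vybíral's inequality* [10, Theorem 1]. If $M\succeq0$ is a real $n\times n$ matrix with diagonal $v$, then $M^{\circ2}\succeq vv^\top/n$.
- *Bernstein's bound for polynomials.* If $\deg p\le\ell$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le(2|z|+1)^\ell$ for all complex $z$.
- *Matrix Bernstein* [16]. Let $X_i$ be independent, centered, symmetric $m\times m$ matrices with $\|X_i\|_2\le\delta$ and $\|\sum_i\mathbb EX_i^2\|_2\le\delta$. Then $\Pr[\|\sum_iX_i\|_2>1/2]\le2me^{-1/(10\delta)}$.

## 4 Overview

A natural plan is to select points for a grid of bandwidths and take the union.

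**Challenges.** This plan meets four difficulties.

**I.** A subset that is representative for two kernels need not be representative for their sum. We need a stronger property that passes to mixtures.

**II.** The optimal error is very sensitive to the bandwidth. For $n>k$ distinct points on a line, $T(t)$ has order $t^k$ as $t\to0$ [12]. An error that is acceptable at one grid point can be far too large at the next.

**III.** Entrywise interpolation between grid points has an additive error, while $T(t)$ can be arbitrarily small.

**IV.** The parameter $t$ ranges over infinitely many scales.

**Algorithm.** We address these in order.

**I.** We construct an *envelope*, which consists of one subspace and one semidefinite matrix that bound all the Gaussian kernel matrices together. Envelopes pass to mixtures and give sampling probabilities (Section 5.1).

**II.** We show that multiplying $t$ by $1+1/\ell$ increases the error by a factor of at most $\ell$, if the rank may grow from $k$ to $8k$ (Section 5.2).

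**III.** We interpolate with an error that is itself bounded by a kernel matrix. This gives a small envelope for each interval $[\tau,2\tau]$ (Section 5.3).

**IV.** Apart from $O(\ell^2)$ such intervals and the very large values of $t$, the data look like $k$ tiny clusters and a few outliers. Only $O(\ell)$ clusterings are needed, and each cluster costs $\tilde O(k)$ dimensions over all scales (Sections 5.4 and 5.5).

**Main Theoretical Results.** Throughout, $k\ge1$ and $0<\epsilon\le1$.

**Theorem 1.** *With probability at least $0.99$, Algorithm 1 returns a subset $Y$ that satisfies (2), and so is $(k,\epsilon)$-representative, for all radial kernels simultaneously. Its size is*
$$O\Big(\min\Big\{k^2\ell^4+\frac k\epsilon\ell^7,\ \ \frac k\epsilon\ell^4(\ell^2+\log\Phi)\Big\}\Big).$$

**Theorem 2.** *Let $k\ge4$, $\epsilon\le1/200$, $\Phi\ge(32k)^4$ and $n\ge k^2+2k/\epsilon$. There is a dataset with at most $n$ points and spread at most $\Phi$ on which every subset that is $(k,\epsilon)$-representative for all Gaussian kernels has size*
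$$\Omega\Big(\min\Big\{k^2,\ \frac k\epsilon\cdot\frac{\log\Phi}{\log k}\Big\}+\frac k\epsilon\log\min\Big\{\Phi,\frac{\epsilon n}k\Big\}\Big).$$

The two bounds agree up to powers of $\log n$, which we have not optimized.

In the distributed model of [1], the data are split arbitrarily among $s\le n$ workers that talk to a master. We assume that $n$ and $\Phi$ are known to all parties. Let $\rho\ge1$ bound the number of nonzero entries of every point.

**Theorem 3.** *With probability at least $0.99$, one message from each worker and one broadcast from the master give every worker the same subset $Y$, satisfying (2) for all radial kernels. The total number of words communicated is*
$$\tilde O\big(s\rho\cdot\min\{k^2+k/\epsilon,\ (k/\epsilon)\log^2\Phi\}\big).$$

For $\Phi\le\mathrm{poly}(n)$ this is $\tilde O(s\rho k/\epsilon)$, the cost of sending the representative points of a single kernel to all workers. Once a kernel is chosen, the last stage of [1] finds its principal components without moving any more data points.

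## 5 Selecting Points Before the Kernel

### 5.1 Envelopes and Sampling

**Definition 2.** An *$(r,w)$-envelope* for a set $\mathcal T\subseteq[0,\infty)$ is a subspace $V\subseteq\mathbb R^n$ with $\dim V\le r$, together with a matrix $R\succeq0$ with $\mathrm{tr}\,R\le w$, such that
$$a^\top K_ta\le T(t)\,a^\top Ra\qquad\text{for all }t\in\mathcal T\text{ and }a\perp V.$$

The leverage scores of $V$ play the role of the generalized leverage scores in [1]. The diagonal of $R$ replaces the distances used there for adaptive sampling.

Adding the subspaces and adding the matrices gives an envelope for a union of sets. We also use the following construction.

**(E)** If a matrix $B$ satisfies $K_t\preceq B$ and $\mathrm{tail}_r(B)\le wT(t)$ for all $t\in\mathcal T$, then $\mathcal T$ has an $(r,w)$-envelope. Take $V$ to be the span of the top $r$ eigenvectors of $B$. Take $R$ to be the remaining part of $B$, rescaled to trace $w$ if it is nonzero.

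An envelope for $[0,\infty)$ controls every radial kernel. Indeed, for $K=\int K_t\,d\mu$ and $a\perp V$, (T1) gives
$$a^\top Ka\le\Big(\int T(t)\,d\mu\Big)a^\top Ra\le\mathrm{tail}_k(K)\,a^\top Ra.\tag{3}$$

**Lemma 1.** *Let $(V,R)$ be an $(r,w)$-envelope for $[0,\infty)$, let $\Pi_V$ be the projection on $V$, and let $0<\lambda\le1$. Form $Y$ by keeping each $x_i$ independently with probability*
$$p_i=\min\big\{1,\ C\ell\,\big((\Pi_V)_{ii}+R_{ii}/\lambda+1/n\big)\big\},$$
*after replacing $R$ by $(I-\Pi_V)R(I-\Pi_V)$. Here $C$ is a large absolute constant. Let $W$ be diagonal, with $W_{ii}=1/p_i$ for kept points and $0$ otherwise. With probability at least $1-2^{-2\ell}$, the following hold for all radial kernels.*

1. *$|Y|=O(\ell(r+w/\lambda+1))$ and $\mathrm{tr}\,W\le3n$.*
2. *For every unit vector $f$, the vector $y=\phi(A)^\top f$ satisfies $\|y\|^2\le2y^\top Wy+\lambda\,\mathrm{tail}_k(K)$.*
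3. *For every projection $\Pi$ of rank at most $k$, $\ \|(I-\Pi)\phi(A)W^{1/2}\|^2\le(4w+5)\|(I-\Pi)\phi(A)\|^2$.*

The proof is in Appendix A.1. With $\lambda=\epsilon/k$, item 2 implies (2). It remains to construct a small envelope.

### 5.2 Growth of the Approximation Error

Tensoring the optimal subspace with itself shows that $\mathrm{tail}_{k^2}(K_{2t})\le2\,\mathrm{tail}_k(K_t)$. We need a fractional version, in which a small increase of $t$ costs only a constant factor in the rank.

**Lemma 2.** *Let $\Gamma\succeq0$ have size at most $n$ and diagonal entries at most $1$. Let $\beta,N,N'$ be positive integers with $N\le N'\le(1+\beta/\ell)N$. Then*
$$\mathrm{tail}_{2^{\beta+2}k}(\Gamma^{\circ N'})\le\ell\cdot\mathrm{tail}_k(\Gamma^{\circ N}).$$
*Consequently, $\mathrm{tail}_{8k}(K_{t'})\le\ell\,T(t)$ whenever $t\le t'\le(1+1/\ell)t$.*

*Proof.* Write $\Gamma$ as the Gram matrix of vectors $\psi_i$ of norm at most one, and let $E_j=\mathrm{span}\{\psi_i^{\otimes j}\}$. Let $\Pi$ be an optimal projection of rank at most $k$ for the vectors $\psi_i^{\otimes N}$. Let $H$ be the compression of $(I-\Pi)\otimes I$ to $E_{N'}$. Then $H\succeq0$ and
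$$\sum_i\langle\psi_i^{\otimes N'},H\psi_i^{\otimes N'}\rangle\le\mathrm{tail}_k(\Gamma^{\circ N}).$$
Let $U$ be spanned by the eigenvectors of $H$ with eigenvalue at most $1/\ell$. Every $v\in E_{N'}$ satisfies $\mathrm{dist}(v,U)^2\le\ell\langle v,Hv\rangle$. So it suffices to prove $\dim U\le2^{\beta+2}k$, and we may assume $U\neq0$.

Consider the density matrix $\Pi_U/\dim U$ on $N'$ tensor factors. It is supported on symmetric tensors, so it is invariant under permutations of the factors. Let $S_j$ be the entropy, in bits, of its marginal on $j$ factors. Strong subadditivity gives $S_{j+1}+S_{j-1}\le2S_j$. Since $S_0=0$,
$$\log_2\dim U=S_{N'}\le(N'/N)\,S_N.$$

The marginal on $N$ factors is supported on $E_N$, so it has rank at most $n$ and $S_N\le\ell$. Its trace against $I-\Pi$ equals $\mathrm{tr}(H\Pi_U)/\dim U\le1/\ell$. Hence its $k$ largest eigenvalues sum to at least $1-1/\ell$. Splitting the eigenvalues into these $k$ and the rest gives
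$$S_N\le1+\log_2k+\tfrac1\ell\log_2n\le\log_2k+2.$$
Therefore $\log_2\dim U\le S_N+\beta\le\log_2k+\beta+2$.

For the last statement, take $\beta=1$ and $\Gamma=K_{t/N}$ when $t'/t=N'/N$ is rational. The general case follows by continuity. ∎

### 5.3 Nearby Bandwidths

For $a\in\mathbb C^n$, define the entire function $F_a(z)=\sum_{i,j}a_i\bar a_je^{-zD_{ij}}$. For real $a$ and $t\ge0$ we have $F_a(t)=a^\top K_ta$.

**Lemma 3.** *If $t\ge0$, $h>0$ and $|z-h|\le h$, then $|F_a(t+z)|\le4n^5F_a(t+3h)$.*

*Proof.* It suffices to treat $t=0$. The general case follows by replacing $a_j$ with $a_je^{\mathbf i\langle\omega,x_j\rangle}$ and averaging over $\omega\sim\gamma_t$.

Let $f(\omega)=\sum_ja_je^{\mathbf i\langle\omega,x_j\rangle}$, and define
$$B=\sum_{i,j}a_i\bar a_j\,\phi_{h/2}(x_i-x_j)\,\phi_{h/2}(x_i-x_j)^\top.$$
This operator has rank at most $n^2$. Since $\langle\phi_{h/2}(u),\phi_{h/2}(v)\rangle^2=e^{-h\|u-v\|^2}$, we have $\|B\|^2=\mathbb E_{\gamma_h}|f|^4$.

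Let $\Lambda$ multiply coordinate $\alpha$ by $(1-z/h)^{|\alpha|}$. It is a contraction, and $\phi_{h/2}(u)^\top\Lambda\,\phi_{h/2}(u)=e^{-z\|u\|^2}$. Bounding the trace norm of $B$ through its rank, as in [10], gives
$$|F_a(z)|=|\mathrm{tr}(\Lambda B)|\le n\|B\|=n\|f\|_{L^4(\gamma_h)}^2.$$

Now draw $\eta_0,\dots,\eta_n$ independently from $\gamma_h$. The matrix $[f(\omega+\eta_p-\eta_q)]_{p,q}$ has size $n+1$ and rank at most $n$, so it is not strictly diagonally dominant. Its diagonal entries all equal $f(\omega)$. Thus $|f(\omega)|$ is at most the sum of the moduli of the $n(n+1)$ off-diagonal entries. Taking expectations,
$$|f(\omega)|\le2n^2\,\mathbb E_{\eta\sim\gamma_{2h}}|f(\omega+\eta)|.$$
Hypercontractivity gives $\|f\|_{L^4(\gamma_h)}\le2n^2\|f\|_{L^2(\gamma_{3h})}=2n^2F_a(3h)^{1/2}$. ∎

We combine this with a standard interpolation estimate, proved in Appendix A.2.

**Lemma 4.** *Let $F$ be entire, with $|F|\le M$ on the disc of radius $h$ around a real number $c$. Let $t_1,\dots,t_J$ be the Chebyshev nodes of $[c-h/2,c+h/2]$. On this interval,*
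$$|F(t)|\le2\sum_{j=1}^J|F(t_j)|+6J2^{-J}M.$$

**Lemma 5.** *For every $\tau>0$, the interval $[\tau,2\tau]$ has an $(O(k\ell^2),O(\ell^3))$-envelope.*

*Proof.* First consider $[\tau,\tau+h]$ with $h=\tau/(3\ell)$, and put $t_0=\tau+5h/2$. By Lemma 3, $|F_a|\le4n^5F_a(t_0)$ on the disc of radius $h$ around $\tau+h/2$. Apply Lemma 4 to every $F_a$, with $J=O(\ell)$ large enough. This gives
$$K_t\preceq B:=2\sum_{j=0}^JK_{t_j}\qquad\text{for all }t\in[\tau,\tau+h].$$
All the $t_j$ lie in $[\tau,(1+1/\ell)\tau]$. Remove the top $8k$ eigenvectors of every summand. By Lemma 2 and (T3),
$$\mathrm{tail}_{8k(J+1)}(B)\le2(J+1)\ell\,T(\tau)\le2(J+1)\ell\,T(t).$$
By (E), this short interval has an $(O(k\ell),O(\ell^2))$-envelope. Finally, $O(\ell)$ intervals of this form cover $[\tau,2\tau]$. ∎

### 5.4 Large Bandwidths

When a cluster is tiny relative to the bandwidth, we expand the kernel around one of its points. The next lemma handles the interactions between clusters, whose mutual distances may lie on many scales.

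**Lemma 6.** *Let $c_1,\dots,c_n\in\mathbb R^d$ and $\Delta_{ij}=\|c_i-c_j\|^2$. Suppose $M(t)\succeq0$ for all $t\ge0$ and*
$$M(t)_{ij}=p_{ij}(t\Delta_{ij})\,e^{-t\Delta_{ij}},$$
*where the $p_{ij}$ are real polynomials of degree at most $\ell$. Then there is a matrix $R$ with $R\succeq M(t)$ for all $t>0$ and $\mathrm{tr}\,R=O(\ell^3)\,\mathrm{tr}\,M(0)$.*

**Lemma 7.** *Partition the data into $m\ge1$ clusters of diameter at most $\delta>0$ and a set $E$ of outliers. Then the set*
$$\{t>0:\ t\delta^2\le2^{-13\ell},\ \ |E|\le4T(t)\}$$
*has an $(O(mk\ell^2),O(\ell^5))$-envelope.*

The proofs are in Appendices A.3 and A.4. In Lemma 7, each degree below $\ell$ in the expansion is treated separately, and its residual is bounded by Lemma 6. There are too many higher degrees to treat in this way. For those, Lemma 2 shows that one subspace of dimension $O(k)$ serves all degrees within a factor $1+1/\ell$ of each other.

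### 5.5 Overall Algorithm

**Lemma 8.** *The set $[0,\infty)$ has an envelope with each of the following pairs of parameters:*

- *(a) $r=O(k\ell^2(\ell+\log\Phi))$ and $w=O(\ell^3(\ell^2+\log\Phi))$;*
- *(b) $r=O(k^2\ell^3+k\ell^4)$ and $w=O(\ell^6)$.*

*Proof.* If all points coincide, take $V$ to be the constant vectors and $R=0$. Otherwise let $D_{\min}$ and $D_{\max}$ be the extreme nonzero values of $D_{ij}$, and put $t^*=3\ell/D_{\min}$.

For $t\ge t^*$, the kernel matrix of the distinct points lies between $I/2$ and $3I/2$. Hence $K_t\preceq3K_{t^*}$, and (E) and (T3) give a $(k,3)$-envelope for $[t^*,\infty)$. The case $t=0$ follows by continuity. It remains to cover $(0,t^*]$.

(a) Lemma 7, with one cluster and no outliers, covers $t\le2^{-13\ell}/D_{\max}$. The rest is covered by $O(\ell+\log\Phi)$ applications of Lemma 5.

(b) For each $t$, join $i$ and $j$ by an edge if $tD_{ij}\le3\ell$. Let $u(t)$ be the number of points outside the $k$ largest connected components. We claim that
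$$T(t)\ge u(t)/2.\tag{4}$$
Deleting the entries between different components changes $\mathrm{tail}_k$ by at most $n^2e^{-3\ell}\le1/2$. The resulting matrix is block diagonal with unit diagonal. Its top $k$ eigenvectors can be chosen inside at most $k$ blocks, so its tail is at least $u(t)$. Since $u(t)$ is an integer, (4) follows.

Divide $(0,t^*]$ into at most $\ell+1$ classes, according to whether $u(t)=0$ or $2^j\le u(t)<2^{j+1}$. In each nonempty class, choose $\tau$ so that the class is contained in $(0,2\tau]$. Cover $[2^{-16\ell}\tau,2\tau]$ by $O(\ell)$ applications of Lemma 5.

For the smaller members $t$ of the class, take the $k$ largest components at $\tau$ as clusters, or all components if there are fewer. Their squared diameters are at most $\delta^2=3\ell n^2/\tau$, so $t\delta^2\le2^{-13\ell}$. By (4), the number of outliers is $u(\tau)\le2u(t)\le4T(t)$. Lemma 7 therefore applies.

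Each class contributes dimension $O(k\ell^3+k^2\ell^2)$ and trace $O(\ell^5)$. Summing over the classes proves (b). ∎

> **Algorithm 1: Representative points for all radial kernels**
>
> 1. Construct the envelope of Lemma 8 with the smaller value of $r+kw/\epsilon$.
> 2. Sample $Y$ as in Lemma 1, with $\lambda=\epsilon/k$.

Theorem 1 follows from Lemmas 1 and 8. The construction uses exact eigendecompositions of explicit matrices. We bound the size of its output and make no claim about running time.

*Proof of Theorem 3.* All parties use the same part of Lemma 8, with the value of $\ell$ of the global dataset. Let $w$ be the resulting trace bound.

Each worker applies Lemma 1 to its local data with $\lambda=\epsilon/(2k)$. It sends each kept point together with the multiplicity $\lceil1/p_i\rceil\le2/p_i$. The master receives a multiset $A'$ of at most $6n\le2^\ell$ points. It applies Lemma 1 to $A'$ with $\lambda'=\lambda/(16w+20)$ and broadcasts the sample $Y$. All $s+1$ applications succeed with probability at least $0.99$.

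Fix a radial kernel, with kernel matrices $K$ on $A$ and $K'$ on $A'$. Apply item 3 at every worker to the optimal projection for $A$. This gives $\mathrm{tail}_k(K')\le2(4w+5)\,\mathrm{tail}_k(K)$. For a unit vector $f\perp\phi(Y)$, item 2 and (T2) now give
$$\|\phi(A)^\top f\|^2\le2\|\phi(A')^\top f\|^2+\lambda\,\mathrm{tail}_k(K)\le2\lambda'\,\mathrm{tail}_k(K')+\lambda\,\mathrm{tail}_k(K)\le\frac\epsilon k\,\mathrm{tail}_k(K).$$
Every message contains $O(\ell(r+kw^2/\epsilon))$ points. Substituting the two parts of Lemma 8 gives the stated cost. ∎

## 6 Lower Bounds

We build datasets with many groups of points. Each group is a hard instance at its own bandwidth, while the other groups contribute little error there. The argument for one group adapts the $\Omega(k/\epsilon)$ example of [3].

Changing the bandwidth is the same as rescaling the data, so we use the feature map $\phi=\phi_{1/2}$. It satisfies $\|\phi(x)-\phi(y)\|\le\|x-y\|$. Put $\xi=1/16$.

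### 6.1 One Group

**Lemma 9.** *Let $y_{h,b}$, for $h\le r$ and $b\le B$, be distinct data points, where $\epsilon B\le1/200$. Let $e_{h,b}\in\mathbb R^n$ be the indicator vector of the copies of $y_{h,b}$, normalized to unit length. Suppose that for some $\sigma>0$:*

- *the rows of $\phi(A)$ include $\xi\sqrt\sigma\,e_{h,b}^\top$ for every $h,b$, and $\sqrt\sigma\sum_be_{h,b}^\top$ for every $h$;*
- *$\mathrm{tail}_k(K)\le16\xi^2\sigma rB$.*

*Then every $(k,\epsilon)$-representative subset contains at least half of the points $y_{h,b}$.*

*Proof.* Suppose that a representative subset $Y$ misses more than half of them. Let $P$ project on the span of the missed vectors $e_{h,b}$. Let $X=\Pi\phi(A)$ be as in Definition 1, and let $Q$ project on the row space of $X$.

The columns of $X$ lie in the span of $\phi(Y)$. So for each missed point, $X$ vanishes in the row where $\phi(A)$ equals $\xi\sqrt\sigma\,e_{h,b}^\top$. Therefore
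$$\|\phi(A)-X\|^2=\|\phi(A)(I-Q)\|^2+\|\phi(A)Q-X\|^2\ge\mathrm{tail}_k(K)+\xi^2\sigma\|PQ\|^2.$$

The vectors $g_h=B^{-1/2}\sum_be_{h,b}$ are orthonormal, and
$$\sigma B\sum_h\|(I-Q)g_h\|^2\le\|\phi(A)(I-Q)\|^2\le2\,\mathrm{tail}_k(K)\le\sigma Br/8.$$
It follows that
$$\|PQ\|^2\ge\sum_h\|PQg_h\|^2\ge\frac12\sum_h\|Pg_h\|^2-\sum_h\|(I-Q)g_h\|^2\ge\frac r4-\frac r8=\frac r8.$$
The error thus exceeds the optimum by at least $\xi^2\sigma r/8>\epsilon\,\mathrm{tail}_k(K)$, a contradiction. ∎

### 6.2 The Quadratic Term

Let $r=\lfloor k/4\rfloor$, $M=32k$, and
$$B=\min\Big\{\Big\lfloor\frac1{200\epsilon}\Big\rfloor,\Big\lfloor\frac k2\Big\rfloor\Big\},\qquad m=\min\Big\{\Big\lfloor\frac k{2B}\Big\rfloor,\Big\lfloor\frac{\log\Phi}{4\log M}\Big\rfloor\Big\}.$$
Take distinct coordinate vectors $u_i,u_{i,b},v_h$. Group $i\le m$ consists of the points
$$M^{2i}(u_i+\xi u_{i,b})+M^{-i}v_h,\qquad h\le r,\ b\le B.$$
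We call the first summand the center of the point. There are at most $k^2$ points, and the spread is at most $M^{4m}\le\Phi$.

Fix $j$, rescale the data by $M^{-2j}$, and put $\delta=M^{-3j}$. The monomials $\langle x,u_{j,b}\rangle\langle x,v_h\rangle$ and $\langle x,u_j\rangle\langle x,v_h\rangle$ give the rows required by Lemma 9 for group $j$, with
$$\sigma=\delta^2e^{-1-\xi^2-\delta^2}\ge\delta^2/3.$$

To bound the tail, write a rescaled point of group $i$ as $c+\eta v_h$, where $\eta=\delta M^{j-i}$. Splitting the coordinates gives $\phi(c+\eta v_h)=\phi(c)\otimes\phi(\eta v_h)$. Let $\hat v_h$ be the unit vector of the monomial $\langle x,v_h\rangle$. The part of $\phi(\eta v_h)$ outside $\mathrm{span}\{\phi(0),\hat v_h\}$ has squared norm at most $\eta^4$.

Consider the span of $\phi(c)\otimes\phi(0)$ over all centers $c$, together with $\phi(0)\otimes\hat v_h$ and $\phi(u_j)\otimes\hat v_h$ over all $h$. Its dimension is at most $mB+2r\le k$. The squared distance from $\phi(c+\eta v_h)$ to it is at most
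$$\min\big\{\eta^2,\ \ \eta^2\|c-u_j\|^2+\eta^4,\ \ \eta^2\|c\|^2+\eta^4\big\}.$$
Use these three bounds for $i>j$, $i=j$ and $i<j$, respectively. They are at most $\delta^2M^{-2}$, $\delta^2(\xi^2+M^{-2})$ and $3\delta^2M^{-2}$. Hence
$$\mathrm{tail}_k(K)\le rB\delta^2(\xi^2+3mM^{-2})\le6\xi^2\sigma rB.$$
Lemma 9 applies to every group, so
$$|Y|\ge\frac{mrB}2=\Omega\Big(\min\Big\{k^2,\ \frac k\epsilon\cdot\frac{\log\Phi}{\log k}\Big\}\Big).$$

### 6.3 The Logarithmic Term

Now let $r=k-1$, $B=\lfloor1/(200\epsilon)\rfloor$, $M=\xi^{-2}=256$, and $m=\lfloor\log_M\min\{\Phi,n/(rB)\}\rfloor$. With distinct coordinate vectors $u_{i,h},u_{i,h,b}$, group $i\le m$ consists of $w_i=M^{m-i}$ copies of each point
$$M^i(u_{i,h}+\xi u_{i,h,b}),\qquad h\le r,\ b\le B.$$
There are at most $rBM^m\le n$ points, and the spread is at most $M^m\le\Phi$.

Fix $j$ and rescale by $M^{-j}$. The linear monomials of group $j$ give the rows required by Lemma 9, with $\sigma=w_je^{-1-\xi^2}\ge w_j/3$. Projecting on the span of $\phi(0)$ and the $r$ vectors $\phi(u_{j,h})$ gives
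$$\mathrm{tail}_k(K)\le rB\Big(\xi^2w_j+\sum_{i>j}w_i+\sum_{i<j}2w_iM^{2(i-j)}\Big)\le rBw_j\Big(\xi^2+\frac3{M-1}\Big)\le15\xi^2\sigma rB.$$
Again $|Y|\ge mrB/2$, which is $\Omega\big(\frac k\epsilon\log\min\{\Phi,\epsilon n/k\}\big)$. The harder of the two datasets proves Theorem 2. ∎

## 7 Conclusion

Representative points for kernel PCA can be selected, and communicated, before a radial kernel is chosen. Up to powers of $\log n$, the required number is $\min\{k^2+k/\epsilon,\ (k/\epsilon)\log\Phi\}$. Three questions remain: the correct power of $\log n$, whether the quadratic term persists in fixed dimension, and whether suitable sampling probabilities can be computed in time nearly linear in $n$.

## A Additional Proofs

### A.1 Sampling from an Envelope

*Proof of Lemma 1.* Let $P=I-\Pi_V$. Replacing $R$ by $PRP$ preserves the envelope property and does not increase the trace. Let the columns of $U$ be an orthonormal basis of $V$, and set
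$$Z=[\,U,\ \ R^{1/2}(R+\lambda I)^{-1/2}\,].$$
The two blocks have orthogonal ranges, so $Z^\top Z\preceq I$. Row $i$ has squared norm at most $(\Pi_V)_{ii}+R_{ii}/\lambda$.

Points with $p_i=1$ contribute no randomness. For the others, matrix Bernstein applies with $\delta=1/(C\ell)$. They also satisfy $R_{ii}/p_i\le1/(C\ell)$ and $1/p_i\le n/(C\ell)$, so scalar Chernoff bounds apply. With probability at least $1-2^{-2\ell}$, item 1 holds and
$$\|Z^\top(W-I)Z\|_2\le\tfrac12,\qquad\mathrm{tr}(WR)\le2w+1.$$
This event does not involve the kernel.

Fix a radial kernel and put $\tau=\mathrm{tail}_k(K)$. By (3), $PKP\preceq\tau R$.

For item 2, we have $yy^\top\preceq K$, so $(Py)(Py)^\top\preceq\tau R$. Hence $Py=R^{1/2}v$ for some $v$ with $\|v\|^2\le\tau$. The vector $b=(U^\top y,\ (R+\lambda I)^{1/2}v)$ satisfies $Zb=y$ and $\|b\|^2\le\|y\|^2+\lambda\tau$. Therefore $\|y\|^2-y^\top Wy\le\frac12(\|y\|^2+\lambda\tau)$, as required.

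For item 3, let $X=(I-\Pi)\phi(A)$. Since $U^\top WU\preceq\frac32I$,
$$\|XW^{1/2}\|^2\le2\|XUU^\top W^{1/2}\|^2+2\,\mathrm{tr}(WPKP)\le3\|X\|^2+(4w+2)\tau.$$
Finally, $\tau\le\|X\|^2$. ∎

### A.2 Interpolation

*Proof of Lemma 4.* By Cauchy's estimates, the Taylor polynomial $p$ of degree $J-1$ at $c$ is within $2^{1-J}M$ of $F$ on the interval. After rescaling the interval to $[-1,1]$, the Lagrange polynomial of the Chebyshev node $\cos\theta_j$ takes the value
$$\frac1J\Big(1+2\sum_{q=1}^{J-1}\cos(q\theta_j)\cos(q\theta)\Big)$$
at $\cos\theta$. This has modulus at most $2$, so $|p(t)|\le2\sum_j|p(t_j)|$. Replacing $p$ by $F$ on both sides costs at most $(2J+1)2^{1-J}M\le6J2^{-J}M$. ∎

### A.3 The Maximal Inequality

*Proof of Lemma 6.* The diagonal of $M(t)$ does not depend on $t$. Delete the zero rows and columns, and conjugate by a diagonal matrix so that the diagonal is $1$. It then suffices to find a dominating matrix whose diagonal entries are all $O(\ell^3)$.

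*Entries.* Entries with $\Delta_{ij}=0$ are constant and have modulus at most $1$. If $\Delta_{ij}>0$, then $g(y)=p_{ij}(y)e^{-y}$ has modulus at most $1$ on $[0,\infty)$. So $|p_{ij}|\le e^\ell$ on $[0,\ell]$, and Bernstein's bound gives
$$|p_{ij}(y)|\le e^\ell(3+4|y|/\ell)^\ell\le2^{6\ell}e^{|y|/4}\qquad(y\in\mathbb C).$$
Thus $|g(y)|\le2^{6\ell}e^{-|y|/4}$ when $\mathrm{Re}\,y\ge|y|/2$. On the unit disc, the Schwarz lemma gives $|g(y)-g(0)|\le2^{6\ell+3}|y|$. With $\Lambda=2^{8\ell}$, we obtain
$$|M(t)_{ij}|\le\frac1n\ \text{ if }t\Delta_{ij}\ge\Lambda,\qquad|M(t)_{ij}-M(0)_{ij}|\le\frac1n\ \text{ if }t\Delta_{ij}\le\frac1\Lambda.\tag{5}$$

*One scale.* For $u\in\mathbb Z$, the disc of radius $2^u$ around $\frac32 2^u$ lies in the sector $\mathrm{Re}\,z\ge|z|/2$. There $|a^\top M(z)a|\le n2^{6\ell}\|a\|^2$. Lemma 4 with $J=O(\ell)$ gives
$$M(t)\preceq B_u:=I+2\sum_{j=1}^JM(t_j)\qquad\text{for }t\in[2^u,2^{u+1}].$$
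The diagonal entries of $B_u$ are $O(\ell)$.

*All scales.* Let $\mathcal P_u$ be the partition into connected components of the graph that joins $i$ and $j$ when $\Delta_{ij}\le\Lambda2^{-u}$. These partitions become finer as $u$ grows. Inside each part of $\mathcal P_u$, select one largest part of $\mathcal P_{u+19\ell}$. Let $H_u$ be the union of the selected parts, and let $L_u$ be its complement.

If $i\in L_u$, its part in $\mathcal P_{u+19\ell}$ has at most half the size of its part in $\mathcal P_u$. This happens at most $\ell$ times in each residue class of $u$ modulo $19\ell$. So each index belongs to at most $19\ell^2$ of the sets $L_u$. The matrix $R_1=\sum_uB_u[L_u]$ therefore has diagonal entries $O(\ell^3)$. For $t\in[2^u,2^{u+1}]$, it dominates $M(t)[L_u]$.

For the same $t$, two indices in one selected part satisfy $t\Delta_{ij}\le2n^2\Lambda2^{-19\ell}\le1/\Lambda$. Two indices in different selected parts satisfy $t\Delta_{ij}\ge\Lambda$. By (5),
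$$M(t)[H_u]\preceq I+\sum_{S\text{ selected}}M(0)[S].$$

The partitions are nested, so we can order the indices to make every part of every $\mathcal P_u$ an interval. Each interval is a disjoint union of at most $2\ell$ dyadic intervals, and disjoint intervals use different dyadic intervals. By (1),
$$M(t)[H_u]\preceq R_2:=I+2\ell\sum_{S\text{ dyadic}}M(0)[S].$$
This matrix does not depend on $u$, and its diagonal entries are $O(\ell^2)$. A last application of (1) gives $M(t)\preceq2R_1+2R_2$. ∎

### A.4 Tiny Clusters

*Proof of Lemma 7.* Rescale so that $\delta=1$. Let $t\le2^{-13\ell}$ satisfy $|E|\le4T$, where $T=T(t)$. The subspace and the matrix constructed below do not depend on $t$.

Write $x_i=c_i+z_i$. In a cluster, $c_i$ is one fixed point of that cluster, so $\|z_i\|\le1$. For an outlier, $c_i=x_i$ and $z_i=0$. For a cluster $C$, let $G_C$ be the Gram matrix of its vectors $z_i$, and put
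$$X_C=\sum_{q\ge0}\frac{(2t)^q}{q!}G_C^{\circ q}.$$
This is the kernel matrix of $C$ multiplied on both sides by $\mathrm{diag}(e^{t\|z_i\|^2})$. By (T2),
$$\sum_C\mathrm{tail}_k(X_C)\le2T.\tag{6}$$

*Step 1: the subspace.* Let $\Gamma_C=(\mathbf 1\mathbf 1^\top+G_C)/2$. Let $\mathcal N$ be the set of integers of the form $\lceil(1+1/\ell)^g\rceil$, with $g=0,1,2,\dots$, that are at most $2(n+\ell)$. It has $O(\ell^2)$ elements.

For each cluster $C$, put the following vectors in $V$, extended by zero outside $C$:

- the top $256k$ eigenvectors of $\Gamma_C^{\circ N'}$, for every $N'\in\mathcal N$;
- the vectors $(\|z_i\|^{2j}v_i)_{i\in C}$, where $0\le q,j<\ell$ and $v$ is one of the top $k$ eigenvectors of $G_C^{\circ q}$.

If a matrix has fewer eigenvectors than requested, take all of them. Then $\dim V=O(mk\ell^2)$. From now on, $a\perp V$.

*Step 2: high moments are negligible.* Fix a cluster $C$, and define
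$$\mu_p=\Big\|\sum_{i\in C}a_iz_i^{\otimes p}\Big\|,\qquad\nu_p=\mu_p\sqrt{(24t)^p/p!}.$$
We claim that
$$\nu_p^2\le n^{-4}\,T\|a\|^2\qquad\text{for all }p\ge\ell.\tag{7}$$

First let $\ell\le p\le n+\ell$. Put $N=p-\lceil p/\ell\rceil$, and choose $N'\in\mathcal N$ with $p\le N'\le(1+2/\ell)p$. Since $N\ge(1-2/\ell)p$ and $\ell\ge6$, we have $N'\le(1+6/\ell)N$. The binomial theorem gives
$$\Gamma_C^{\circ N}\preceq\frac{N!}{(2t)^N}X_C,\qquad G_C^{\circ p}\preceq2^{N'}\Gamma_C^{\circ N'}.$$
By the choice of $V$, Lemma 2 with $\beta=6$, and (6),
$$\mu_p^2\le2^{N'}\,\mathrm{tail}_{256k}(\Gamma_C^{\circ N'})\,\|a\|^2\le4^p\,\ell\,\frac{N!}{(2t)^N}\,2T\|a\|^2.$$
Hence $\nu_p^2\le2\ell\cdot48^p(2t)^{p-N}T\|a\|^2$. Since $(2t)^{p-N}\le2^{-12p}$, the coefficient is at most $2\ell\,2^{-6\ell}\le n^{-4}$.

For $p>n+\ell$, use the identity
$$\sum_{i\in C}a_i\Big(\bigotimes_{j\in C}(z_i-z_j)\Big)\otimes z_i^{\otimes(p-|C|)}=0.$$
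Expanding it gives $\mu_p\le\sum_{j=1}^nn^j\mu_{p-j}$. Thus
$$\nu_p\le\sum_{j=1}^n(n\sqrt{24t})^j\nu_{p-j}\le\max_{1\le j\le n}\nu_{p-j},$$
and (7) follows by induction.

*Step 3: expansion.* Let $\omega\sim N(0,I)$. Norms of functions below are $L^2$ norms with respect to $\omega$. Let $\mathrm{He}_q$ be the monic Hermite polynomials, and put
$$H_q(z)=\|z\|^q\,\mathrm{He}_q\big(\langle\omega,z\rangle/\|z\|\big)/\sqrt{q!},$$
with $H_0(0)=1$ and $H_q(0)=0$ for $q\ge1$. This is a real polynomial in $\omega$, of degree at most $q$ and with the parity of $q$. It satisfies $\mathbb E\,H_q(z)H_q(z')=\langle z,z'\rangle^q$. The Hermite generating function gives
$$e^{\mathbf i\sqrt{2t}\langle\omega,z\rangle}=e^{-t\|z\|^2}\sum_q\mathbf i^q\sqrt{(2t)^q/q!}\;H_q(z).$$
Expanding $e^{-t\|z\|^2}$ as well, we get $a^\top K_ta=\|\sum_{q,j\ge0}S_{q,j}\|^2$, where
$$S_{q,j}=\mathbf i^q\sqrt{\frac{(2t)^q}{q!}}\,\frac{(-t)^j}{j!}\sum_ia_i\|z_i\|^{2j}e^{\mathbf i\sqrt{2t}\langle\omega,c_i\rangle}H_q(z_i).$$
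The series converges absolutely in $L^2$.

*Step 4: terms with $p=q+2j\ge\ell$.* Outliers do not contribute, and the phase is common to all points of a cluster. Apply Vybíral's inequality to $G_C^{\circ j}$ and take the entrywise product with $G_C^{\circ q}$. This gives
$$\Big\|\sum_{i\in C}a_i\|z_i\|^{2j}H_q(z_i)\Big\|^2\le n\mu_p^2.$$
Since $p!/(q!\,j!\,j!)\le3^p$, the contribution of $C$ to $S_{q,j}$ has norm at most $\sqrt n\,2^{-p}\nu_p$. There are at most $n$ clusters, and at most $p$ pairs $(q,j)$ for each $p$. By (7), all these terms together have norm at most $2\sqrt{T/n}\,\|a\|$.

*Step 5: terms with $q+2j<\ell$.* Let $Q_{C,q}$ project on the top $k$ eigenvectors of $G_C^{\circ q}$. Define residual polynomials by
$$(r_{i,q})_{i\in C}=(I-Q_{C,q})\,(H_q(z_i))_{i\in C},$$
and set $r_{i,q}=H_q(0)$ for outliers. Because $a\perp V$, replacing $H_q(z_i)$ by $r_{i,q}$ does not change $S_{q,j}$.

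Let $\theta_q=\sum_i\|r_{i,q}\|^2$. Then $\theta_0=|E|$, and $\theta_q=\sum_C\mathrm{tail}_k(G_C^{\circ q})$ for $q\ge1$. By (6) and the assumption on $E$,
$$\frac{(2t)^q}{q!}\,\theta_q\le4T.\tag{8}$$
For $j\ge1$, Cauchy–Schwarz gives $\|S_{q,j}\|\le2t\sqrt T\|a\|$. There are at most $\ell^2$ such terms, so their total norm is at most $\sqrt{T/n}\,\|a\|$.

For $j=0$, we have $\|S_{q,0}\|^2=\frac{(2t)^q}{q!}a^\top M_q(t)a$, where $M_q(t)$ is the Gram matrix
$$M_q(t)_{ii'}=\mathbb E\big[r_{i,q}\,r_{i',q}\,e^{\mathbf i\sqrt{2t}\langle\omega,c_i-c_{i'}\rangle}\big].$$
We check that it has the form required by Lemma 6. If $c_i=c_{i'}$, the entry is constant. Otherwise, condition on the coordinate $y$ of $\omega$ in the direction of $c_i-c_{i'}$. The conditional expectation of $r_{i,q}r_{i',q}$ is an even real polynomial in $y$ of degree at most $2q$. Expand it in Hermite polynomials and use
$$\mathbb E\big[\mathrm{He}_{2g}(y)\,e^{\mathbf i\sqrt{2t\Delta}\,y}\big]=(-2t\Delta)^ge^{-t\Delta},\qquad\Delta=\|c_i-c_{i'}\|^2.$$
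So the entry is $e^{-t\Delta}$ times a real polynomial in $t\Delta$ of degree at most $q$.

Since $\mathrm{tr}\,M_q(0)=\theta_q$, Lemma 6 gives a matrix $R_q\succeq0$ of trace $O(\ell^3)$ with $M_q(t)\preceq\theta_qR_q$ for all $t>0$. By (8), $\|S_{q,0}\|^2\le4T\,a^\top R_qa$.

Combining Steps 4 and 5,
$$a^\top K_ta\le\Big(3\sqrt{T/n}\,\|a\|+\sum_{q<\ell}\|S_{q,0}\|\Big)^2\le T\cdot a^\top\Big(\frac{18}nI+8\ell\sum_{q<\ell}R_q\Big)a.$$
The last matrix has trace $O(\ell^5)$, and together with $V$ it is the required envelope. ∎
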